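# A Short Proof of the Minimax Rate for Submanifold Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral of a regression function over a null set must be learned from observations that never fall on that set. For an $s$-Hölder regression function of $d$ covariates and a submanifold of dimension $m$, Chen and Gao (2025) identified the minimax rate $n^{-s/(2s+d-m)}$ for linear, nonlinear and upper contour integrals. We give a short, self-contained proof that covers their whole smoothness range. The lower bound uses one mollified bump. The upper bounds use one least squares inequality and a first-order expansion around a pilot estimator, and they hold uniformly in mean square when the errors have only two moments. For upper contour integrals we state a boundary condition that the original leaves implicit, and we show that the rate is false without it.

## 1 Introduction

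Average effects along an assignment boundary depend on the values of a regression function on a set of measure zero. To first order, so does the share of a population that gains from a treatment. Khan and Tamer (2010) call such sets thin. Chen and Gao (2025, henceforth CG) quantified the cost of thinness. Let $h_0(x)=\mathbb E[Y\mid X=x]$ on $\mathcal X=[0,1]^d$, and let $\mathcal M\subset\mathcal X$ be a submanifold of dimension $m<d$. They study

$$
L(h)=\int_{\mathcal M}hw\,d\mathcal H^m,\qquad
\Gamma(h)=\int_{\mathcal M}\phi(h(x),x)\,w(x)\,d\mathcal H^m(x),\qquad
V(h)=\int_{\{h\ge0\}}w\,dx,
$$

where $\phi$ and $w$ are known and $\mathcal H^m$ is Hausdorff measure. Their main result is that, for $s$-Hölder $h_0$, all three have minimax rate

$$
r_n=n^{-s/(2s+d-m)}.
$$

They require $s>m/2$ for $L$ and $\Gamma$. For $V$, where $m=d-1$, they require $s\ge(d+1)/2$.

We reprove this result from three observations.

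First, we need only one geometric fact about $\mathcal M$: it is a finite union of Lipschitz graphs over coordinate $m$-planes. The exponent $d-m$ then comes from Fubini's theorem in both bounds.

Second, mollifying the indicator of a tube around $\mathcal M$ gives a least favorable perturbation. This needs no smoothness of $\mathcal M$ beyond $C^1$.

Third, nonlinear integrals need no second-order analysis, and this is the main saving. CG work with a single sieve dimension, chosen large enough for the linear term. The fit is then noisy, and they remove its quadratic contribution using U-statistics, matrix trace bounds, leave-one-out identities and the curvature of moving level sets. We instead linearize around a coarser pilot estimator and use the noisy fit only in the linear term. The remainder is then negligible by a sup-norm bound. The pilot itself comes from the case $m=0$ of the linear result.

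The argument also recovers CG's rate for the linear sieve plug-in estimator, and their lower bounds for densities and for nonparametric instrumental variables (NPIV). For $\Gamma$ and $V$ we attain the rate with a different estimator from theirs, designed for a short proof rather than for computation. We do not reprove their statements about particular nonlinear estimators (see Remark 2) or their results on inference.

### Related Literature

The theorem is due to CG. So are the ideas of perturbing $h_0$ on a tube and of combining local graphs with tensor-product sieves. The case $m=0$ goes back to Stone (1980), and Newey (1994) treats partial means. Qiao (2021) studies surface integrals over density level sets. Cattaneo, Titiunik and Yu (2025) estimate linear boundary integrals by local polynomials. Chen, Chen and Gao (2025) control the plug-in remainder for $V$ through the product of the sup-norm errors of the function and of its gradient, and the same product underlies our Lemma 4.

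The remaining tools are classical:

- Undersmoothing for functionals appears in Goldstein and Messer (1992).
- Linear correction of an independent pilot is the one-step method (Bickel, 1982; Ibragimov, Nemirovskii and Khas'minskii, 1986; Chernozhukov et al., 2018).
- We analyze least squares with Riesz representers and matrix concentration, as in Chen, Liao and Sun (2014) and Chen and Christensen (2015).
- Medians over blocks go back to Nemirovsky and Yudin (1983). Ben-Hamou and Guyader (2023) apply them to regression.
- The testing arguments are those of Le Cam and Ingster; see Tsybakov (2009). The Gaussian submodel for NPIV is that of Chen and Reiss (2011).

Our contribution is to combine these so that the second-order theory is unnecessary. No result of CG is used in our proofs.

**Organization of the Paper.** Section 2 gives the setup and the main theorem. Section 3 contains the lower bounds and Section 4 the upper bounds. Appendices A–C hold the proofs. Appendix D, which the main theorem does not use, treats the boundary condition for $V$.

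## 2 Setup and Main Theorem

### 2.1 Setup

Write $s=k+\gamma$ with $k\ge0$ an integer and $0<\gamma\le1$. Let $\|h\|_\Lambda$ be the maximum of the sup norms of the derivatives of $h$ up to order $k$ and the $\gamma$-Hölder constants of those of order $k$. Put $\Lambda^s_c=\{h:\|h\|_\Lambda\le c\}$. The norm $\|\cdot\|_2$ refers to Lebesgue measure.

Fix $B\ge1$. For $\mathcal F\subseteq\Lambda^s_c$, let $\mathcal P(\mathcal F)$ consist of the laws of $(X,Y)$ such that $X$ has a density on $\mathcal X$ with values in $[1/B,B]$, $h_0\in\mathcal F$, and $\operatorname{Var}(Y\mid X)\le B$. With $n$ independent observations, the minimax risk of a functional $\Phi$ is

$$
R_n(\Phi,\mathcal F)=\inf_{\hat\theta}\sup_{P\in\mathcal P(\mathcal F)}\mathbb E_P\big(\hat\theta-\Phi(h_0)\big)^2 .
$$

Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed ingredients of the problem. They never depend on $n$ or $P$. Throughout, $n$ is large.

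**Assumption 1 (Submanifold).** $\mathcal M=\{x\in\mathcal X:g(x)=0\}$, where $0\le m<d$ and $g:\mathcal X\to\mathbb R^{d-m}$ is $C^1$ with derivative of rank $d-m$ on $\mathcal M$.

**Assumption 2 (Integrand).** The functions $w$ and $\phi$ are measurable, $w$ is bounded on $\mathcal M$, and $\Gamma(0)$ is finite. On $[-c,c]\times\mathcal M$, the derivative $\phi_1=\partial_t\phi(t,x)$ is bounded, and it is Lipschitz in $t$ uniformly in $x$.

This includes $L$ and the quadratic integral. For $f,h\in\Lambda_c^s$, Taylor's theorem gives

$$
\Big|\Gamma(h)-\Gamma(f)-\int(h-f)\,d\nu_f\Big|\lesssim\|h-f\|_\infty^2,
\qquad d\nu_f=\phi_1(f(x),x)\,w(x)\,d\mathcal H^m|_{\mathcal M}. \tag{1}
$$

**Assumption 3 (Upper Contour Sets).** The weight $w$ is Lipschitz on $\mathcal X$ and not identically zero. The class $\mathcal F_V$ consists of the $C^1$ functions $h\in\Lambda^s_c$ such that

$$
\max\{|h|,|\partial_1h|,\dots,|\partial_dh|\}\ge1/B\quad\text{on }\mathcal X, \tag{V1}
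$$

$$
\int_{\partial\mathcal X}\mathbf 1\{|h|\le t\}\,|w|\,d\mathcal H^{d-1}\le Bt\quad\text{for all }t>0. \tag{V2}
$$

### 2.2 Main Theorem

**Theorem 1 (Minimax Rate).**

1. *Let Assumptions 1 and 2 hold, let $s>m/2$, and suppose that $\Gamma$ is not constant on $\Lambda^s_c$. Then $R_n(\Gamma,\Lambda^s_c)\asymp r_n^2$. In particular, this holds for $L$ unless $w=0$ almost everywhere on $\mathcal M$.*
2. *Let Assumption 3 hold with $B$ sufficiently large, let $m=d-1$, and let $2s-1/s>d$. Then $R_n(V,\mathcal F_V)\asymp r_n^2$.*

**Remark 1 (Hypotheses for $V$).** The inequality $2s-1/s>d$ holds for every $s\ge(d+1)/2$, except when $d=s=1$. Condition (V1) is the uniform version of CG's requirement that $\nabla h_0\ne0$ on $\{h_0=0\}$. We do not need their bound on second derivatives.

Given (V1), condition (V2) holds for some $B$ if the zero set avoids $\partial\mathcal X$, if it meets each facet transversally, or if $w$ vanishes on $\partial\mathcal X$. CG state no such condition, but their proof moves the level set by a normal flow with no boundary terms.

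Proposition 1 in Appendix D shows that for $d\ge2$ the rate is false without (V2). It also shows that for $d=1$ the rate holds in mean absolute error without (V2), for every $s\ge1$.

### 2.3 Spread Measures

For $I\subseteq\{1,\dots,d\}$, let $x_I$ be the corresponding subvector of $x$. Call a signed measure $\nu$ on $\mathcal X$ **$m$-spread with constant $A$** if it is a finite sum $\sum_i\nu_i$ such that

$$
|\nu_i|\{x:x_{I_i}\in E\}\le A_i\operatorname{Leb}(E)\quad\text{for all Borel }E\subseteq[0,1]^m,
$$

where $|I_i|=m$ and $\sum_iA_i\le A$.

Such a measure has total variation at most $A$. Multiplying it by a function bounded by $C$ gives an $m$-spread measure with constant $CA$. We give $[0,1]^0$ unit mass, so a point mass is $0$-spread with constant $1$.

Let $\mathcal M_b$ be the open $b$-neighborhood of $\mathcal M$ in $\mathbb R^d$.

**Lemma 1 (Geometry).** *Under Assumption 1, $\mathcal H^m|_{\mathcal M}$ is $m$-spread. Moreover, $\operatorname{Leb}(\mathcal M_b\cap Q)\lesssim\ell^mb^{d-m}$ for every $b>0$ and every axis-parallel cube $Q$ of side $\ell$.*

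## 3 Minimax Rate: Lower Bound

### 3.1 Case 1: $h_0$ is a Regression

Fix a polynomial $\xi$ and a smooth probability density $\kappa$ supported in the unit ball of $\mathbb R^d$. For $0<b\le1$, define

$$
u_b=b^s\,\xi\cdot\big(\mathbf 1_{\mathcal M_{2b}}*\kappa_b\big),\qquad\kappa_b(x)=b^{-d}\kappa(x/b).
$$

**Lemma 2 (Tube Bump).** *Under Assumption 1, $u_b=b^s\xi$ on $\mathcal M_b$ and $u_b=0$ outside $\mathcal M_{3b}$. On $\mathcal X$,*

$$
\|u_b\|_\infty\lesssim b^s,\qquad\|u_b\|_\Lambda\lesssim1,\qquad\|u_b\|_2^2\lesssim b^{2s+d-m}.
$$

The lower bound applies to any functional that responds to this bump.

**Assumption 4 (Sensitivity).** There are a function $f$ with $\|f\|_\Lambda<c$, a set $\mathcal M$ as in Assumption 1, a nonzero finite signed measure $\nu$ on $\mathcal M$, and constants $c_1,c_2>0$ such that

$$
|\Phi(f+u)-\Phi(f)|\ge c_1\Big|\int u\,d\nu\Big|-o(\|u\|_\infty)
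\quad\text{as }\|u\|_\infty\to0\text{ with }u\in\Lambda^s_{c_2}.
$$

CG's linearization condition (their Assumption 6), at any interior point of the Hölder ball, implies Assumption 4. By (1), every nonconstant $\Gamma$ satisfies it too. Indeed, if $\nu_f=0$ whenever $\|f\|_\Lambda<c$, then for each $h\in\Lambda_c^s$ the continuous map $t\mapsto\Gamma(th)$ has zero derivative on $[0,1)$, so $\Gamma(h)=\Gamma(0)$.

**Theorem 2 (Lower Bound).** *Suppose that either*

1. *$s>0$, $\Phi$ satisfies Assumption 4, and $\mathcal F=\Lambda^s_c$; or*
2. *$s\ge1$, $m=d-1$, $\Phi=V$, and $\mathcal F=\mathcal F_V$ is as in Assumption 3 with $B$ sufficiently large.*

*Then, for some $c_0>0$,*

$$
\inf_{\hat\theta}\sup_{P\in\mathcal P(\mathcal F)}P\big(|\hat\theta-\Phi(h_0)|\ge c_0r_n\big)\ge\tfrac14 .
$$

*Hence $R_n(\Phi,\mathcal F)\gtrsim r_n^2$. The bound already holds for uniform $X$ and standard normal errors.*

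### 3.2 Case 2: $h_0$ is a Density or an NPIV Function

This subsection is not needed for Theorem 1. In the NPIV model, $\mathbb E[Y-h_0(X)\mid Z]=0$. Fix the law of $(X,Z)$ and put $Th=\mathbb E[h(X)\mid Z]$. Like CG, we assume the link condition

$$
\mathbb E(Th)^2\lesssim\sum_{j,l}\tau(2^j)^2\langle h,\psi_{jl}\rangle^2\qquad(h\in\Lambda^s_c). \tag{2}
$$

Here $\tau$ is positive and decreasing, and $(\psi_{jl})$ is a tensor-product Cohen–Daubechies–Vial wavelet basis of regularity greater than $s$, with $j$ the level.

**Corollary 1 (Other Models).** *Let $\Phi$ satisfy Assumption 4.*

1. *If $f$ is a positive density, the bound of Theorem 2 holds when $h_0$ is the density of $X$ and ranges over the densities in $\Lambda^s_c$ that are at least $\frac12\min f$.*
2. *In the NPIV model with (2), the bound holds with $r_n$ replaced by $n^{-s/(2s+2\varsigma+d-m)}$ if $\tau(t)=t^{-\varsigma}$, and by $(\log n)^{-s/\varsigma}$ if $\tau(t)=\exp(-t^\varsigma/2)$.*

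## 4 Estimators Attaining the Rate

### 4.1 Estimation of $L(h_0)$

Let $S_J$ be a finite-dimensional space of functions on $[0,1]$ such that

$$
\|p\|_\infty^2\lesssim J\|p\|_2^2\qquad(p\in S_J), \tag{3}
$$

and let $\mathbb H_J$ be its $d$-fold tensor product. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. Let $\hat h$ be the least squares fit of the $Y_i$ on $\mathbb H_J$, and let $\Pi$ be the empirical projection onto $\mathbb H_J$. Both are well defined on the observable event

$$
\Omega=\Big\{\tfrac1{2B}\|p\|_2^2\le\|p\|_n^2\le2B\|p\|_2^2\ \text{ for all }p\in\mathbb H_J\Big\}.
$$

Set $\hat h=0$ outside $\Omega$.

**Theorem 3 (Linear Integrals).** *Let $\nu$ be $m$-spread with constant $A$, and let $P\in\mathcal P(\Lambda^s_c)$.*

1. *We have $P(\Omega^c)\lesssim J^d\exp(-n/(CJ^d))$. On $\Omega$,*
$$
\mathbb E\Big[\Big(\int(\hat h-h_0)\,d\nu\Big)^2\,\Big|\,X_1,\dots,X_n\Big]\lesssim A^2\Big(\|\Pi h_0-h_0\|_\infty^2+\frac{J^{d-m}}n\Big).
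$$
2. *Let $s>m/2$ and $J=\lceil n^{1/(2s+d-m)}\rceil$. Let $S_J$ consist of all functions that are polynomials of degree at most $k$ on each of $J$ equal intervals. Then*
$$
\mathbb E\Big(\int(\hat h-h_0)\,d\nu\Big)^2\lesssim A^2r_n^2 .
$$

By Lemma 1, part 2 gives the upper bound for $L$.

Part 1 covers every sieve in CG's Assumption 12. Their conditions (i)–(ii) give $\|p\|_\infty^2\lesssim J^d\|p\|_2^2$ on $\mathbb H_J$, and applying this to tensor powers gives (3). Their condition (iii), $J^d\log J=o(n)$, gives $P(\Omega)\to1$. Their conditions (iv)–(v) give

$$
\|\Pi h_0-h_0\|_\infty\le(1+\|\Pi\|_{\infty\to\infty})\inf_{p\in\mathbb H_J}\|h_0-p\|_\infty=O_p(J^{-s}).
$$

So $L(\hat h)-L(h_0)=O_p\big(J^{-s}+\sqrt{J^{d-m}/n}\big)$, which is the rate in their Theorem 3.

### 4.2 Estimation of $\Gamma(h_0)$

Applied to point masses, Theorem 3 supplies a pilot. Let $\delta_n=(\log n/n)^{s/(2s+d)}$.

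**Lemma 3 (Pilot).** *For each nonempty $\mathcal F\subseteq\Lambda^s_c$ there is an estimator $\tilde h$, taking finitely many values in $\mathcal F$, such that $P(\|\tilde h-h_0\|_\infty>C\delta_n)\lesssim1/n$ for all $P\in\mathcal P(\mathcal F)$.*

**Theorem 4 (Nonlinear Integrals).** *Let $s>m/2$ and $\mathcal F\subseteq\Lambda^s_c$. Suppose that for each $f\in\mathcal F$ there is an $m$-spread measure $\nu_f$, with a constant independent of $f$, such that*

$$
\Big|\Phi(h)-\Phi(f)-\int(h-f)\,d\nu_f\Big|\lesssim\|h-f\|_\infty^\beta\qquad(f,h\in\mathcal F), \tag{4}
$$

*where $\beta(2s+d-m)>2s+d$. Compute $\tilde h$ of Lemma 3 on one half of the sample and $\hat h$ of Theorem 3(2) on the other half. Then*

$$
\hat\theta=\Phi(\tilde h)+\int(\hat h-\tilde h)\,d\nu_{\tilde h}
$$

*satisfies $\mathbb E_P(\hat\theta-\Phi(h_0))^2\lesssim r_n^2$ for all $P\in\mathcal P(\mathcal F)$.*

For $\Gamma$, (1) and Lemma 1 give (4) with $\beta=2$. The condition on $\beta$ becomes $2s+d>2m$, which holds because $2s>m$ and $d>m$. Together with Theorem 2, this proves Theorem 1(1).

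**Remark 2 (Why Two Resolutions).** A quadratic correction at a single resolution can leave too much bias. Take the sieve of Theorem 3(2), $h_0=0$, $w=1$, $\phi(t,x)=\cos t$ and standard normal errors. CG's split-sample estimator integrates $(1+D^2/2)\cos U$ over $\mathcal M$, where $U$ and $D$ are the half-sum and half-difference of two independent fits. Given designs in $\Omega$, these are centered jointly Gaussian with a common variance $v\asymp J^d/n$. The integrand therefore has conditional mean

$$
e^{-v/2}\big(1+v/2-\operatorname{Cov}(U,D)^2/2\big)\le1-v^2/8+O(v^3).
$$

The conditional bias is thus at least of order $(J^d/n)^2$, which exceeds $r_n$ when $m/2<s<2m/3$.

### 4.3 Estimation of $V(h_0)$

It remains to verify (4) for $V$. This comes down to one Newton step on each coordinate line that crosses the level set.

**Lemma 4 (Expansion of $V$).** *Let Assumption 3 hold and let $s>1$. Then $V$ satisfies (4) on $\mathcal F_V$ with $\beta=2-1/s$, for $(d-1)$-spread measures $\nu_f$ whose constant is independent of $f$.*

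With $m=d-1$, the condition on $\beta$ is $(2-1/s)(2s+1)>2s+d$, that is, $2s-1/s>d$. This inequality also implies $s>1$ and $s>m/2$. Theorems 2 and 4 now give Theorem 1(2).

# Appendix

## A Decomposition into Lipschitz Graphs

**Proof of Lemma 1.** At $x_0\in\mathcal M$, the rank condition gives a set $I$ of size $m$ such that $G(x)=(x_I,g(x))$ has an invertible derivative at $x_0$. By continuity of the derivative and the mean value inequality, $|x-x'|\lesssim|G(x)-G(x')|$ on a small convex neighborhood of $x_0$ in $\mathcal X$. Since $g=0$ on the compact set $\mathcal M$, we can partition $\mathcal M$ into finitely many Borel pieces, each with its own $I$, on which

$$
|x-x'|\le C|x_I-x'_I|. \tag{5}
$$

By (5), the part of a piece with $x_I\in E$ is a Lipschitz image of a subset of $E$. Its $\mathcal H^m$-measure is therefore at most $C^m\operatorname{Leb}(E)$, which proves the first claim.

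Also by (5), two points that lie within $b$ of a piece and share the same $x_I$ are at most $(2+2C)b$ apart. So each fiber of the $b$-neighborhood of a piece has $(d-m)$-dimensional volume $O(b^{d-m})$. Integrating over $x_I$ proves the second claim. ∎

## B Proofs for Section 3

We use Le Cam's two-point bound together with Pinsker's inequality (Tsybakov, 2009, Chapter 2). Suppose two laws of the sample have Kullback–Leibler divergence $\mathrm{KL}\le1/2$ and parameter values at least $2\Delta$ apart. Then every estimator errs by at least $\Delta$, with probability at least $1/4$, under one of them.

**Proof of Lemma 2.** The convolution takes values in $[0,1]$, equals $1$ on $\mathcal M_b$, and vanishes outside $\mathcal M_{3b}$. Lemma 1 with $Q=\mathcal X$ then gives the $L^2$ bound.

Putting derivatives on $\kappa_b$ and using Leibniz's rule gives $\|\partial^\alpha u_b\|_\infty\lesssim b^{s-|\alpha|}$ for $|\alpha|\le k+1$. For $|\alpha|=k$ it follows that

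$$
|\partial^\alpha u_b(x)-\partial^\alpha u_b(x')|\lesssim b^\gamma\min\{1,|x-x'|/b\}\le|x-x'|^\gamma .
$$

Hence $\|u_b\|_\Lambda\lesssim1$. ∎

**Proof of Theorem 2.** Take uniform $X$, independent standard normal errors, and $b=n^{-1/(2s+d-m)}$, so that $b^s=r_n$. We compare the regression functions $f$ and $f+\lambda u_b$, where $\|f\|_\Lambda<c$ and $\lambda>0$ is a small constant. By Lemma 2, both lie in $\Lambda^s_c$, and

$$
\mathrm{KL}=\tfrac n2\lambda^2\|u_b\|_2^2\le C\lambda^2\le\tfrac12 .
$$

It remains to separate the two parameter values by a multiple of $b^s$.

(1) Take $f$ and $\nu$ from Assumption 4. Polynomials are dense in $C(\mathcal X)$ and $\nu\ne0$, so we can choose $\xi$ with $\int\xi\,d\nu=1$. Then

$$
|\Phi(f+\lambda u_b)-\Phi(f)|\ge c_1\lambda b^s-o(b^s).
$$

(2) After changing the sign of $w$ if necessary, $w$ is bounded below by a positive constant on a closed ball in the interior of $\mathcal X$. Let its center be $x_0$ and its radius $2\rho$. Take $f(x)=a(\rho^2-|x-x_0|^2)$ with $a>0$ small, $\mathcal M=\{f=0\}$, and $\xi=1$.

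The function $f$ has no critical zero and no zero on $\partial\mathcal X$. Also $\|\nabla u_b\|_\infty\lesssim b^{s-1}\le1$. So both functions lie in $\mathcal F_V$ when $B$ is large and $\lambda$ is small.

The set $\{f+\lambda u_b\ge0\}$ contains $\{f\ge0\}$ and lies in the ball of radius $\rho+3b\le2\rho$ about $x_0$. It also contains the shell

$$
0<|x-x_0|-\rho<\min\{1,\lambda/(3a\rho)\}\,b^s,
$$

on which $u_b=b^s$ and $f\ge-\lambda b^s$. Hence $V(f+\lambda u_b)-V(f)\gtrsim b^s$. ∎

**Proof of Corollary 1.** We repeat the proof of Theorem 2(1), with $u_b$ replaced by a modification $\bar u$. It must satisfy $\|\bar u\|_\Lambda\lesssim1$, $\|\bar u\|_\infty\lesssim b^s$, $\int\bar u\,d\nu\ge b^s/2$ and $\mathrm{KL}\lesssim\lambda^2$.

(1) Keep the same $b$ and put $\bar u=u_b-\int_{\mathcal X}u_b$. The subtracted constant is $O(b^{s+d-m})=o(b^s)$, so the first three properties hold. The function $f+\lambda\bar u$ is an admissible density, and $\mathrm{KL}\le n\lambda^2\int\bar u^2/f\lesssim\lambda^2$.

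(2) Let $Y$ equal $Th_0$ plus independent standard normal noise. This satisfies the NPIV restriction, and $\mathrm{KL}=\frac n2\lambda^2\mathbb E(T\bar u)^2$. Let $j$ be the least integer with $n\tau(2^j)^2\le2^{j(2s+d-m)}$, and put $b=\eta2^{-j}$ for a constant $\eta\in(0,1)$.

Let $P_j$ be the orthogonal projection onto the levels below $j$. Its range has an orthonormal basis of scaling functions $\varphi_{jl}$ (Cohen, Daubechies and Vial, 1993). These are supported in boundedly overlapping cubes of side $O(2^{-j})$, and they satisfy $\|\varphi_{jl}\|_\infty\lesssim2^{jd/2}$ and $\|\varphi_{jl}\|_\Lambda\lesssim2^{j(s+d/2)}$. By Lemma 1,

$$
|\langle u_b,\varphi_{jl}\rangle|\lesssim b^s\,2^{jd/2}\,2^{-jm}b^{d-m}=\eta^{d-m}b^s2^{-jd/2}.
$$

Thus $\|P_ju_b\|_\infty\lesssim\eta^{d-m}b^s$ and $\|P_ju_b\|_\Lambda\lesssim1$, with constants free of $\eta$. For small $\eta$, the function $\bar u=u_b-P_ju_b$ has the first three properties. It has no components below level $j$, so (2) gives

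$$
\mathrm{KL}\lesssim n\lambda^2\tau(2^j)^2\|u_b\|_2^2\lesssim\lambda^2 .
$$

In both cases $b^s\asymp2^{-js}$ is at least of the stated order. ∎

## C Proofs for Section 4

We use a special case of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $Z_i$ be independent positive semidefinite $K\times K$ matrices of norm at most $R$, with $\sum_i\mathbb EZ_i$ equal to the identity. Then the spectrum of $\sum_iZ_i$ lies in $[1/2,2]$, except with probability at most $2K\exp(-1/(8R))$.

**Proof of Theorem 3.** (1) Let $p\in\mathbb H_J$. Applying (3) in each coordinate outside a set $I$ gives

$$
|p(x)|\lesssim J^{(d-|I|)/2}\,\|p(x_I,\cdot)\|_2 . \tag{6}
$$

Take $I=I_i$, integrate against $|\nu_i|$, and apply the Cauchy–Schwarz inequality in $x_I$. Summing over $i$ gives

$$
\Big|\int p\,d\nu\Big|\lesssim AJ^{(d-m)/2}\|p\|_2 . \tag{7}
$$

Let $\mathbf p(x)$ be the vector of an $L^2(P_X)$-orthonormal basis of $\mathbb H_J$. By (6) with $I=\emptyset$,

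$$
|\mathbf p(x)|^2=\sup_{p\ne0}\frac{p(x)^2}{\mathbb E\,p(X)^2}\lesssim J^d .
$$

Hence also $\dim\mathbb H_J=\mathbb E|\mathbf p(X)|^2\lesssim J^d$. The Chernoff inequality with $Z_i=\mathbf p(X_i)\mathbf p(X_i)'/n$ now gives the bound on $P(\Omega^c)$.

On $\Omega$, let $v\in\mathbb H_J$ satisfy $\langle v,p\rangle_n=\int p\,d\nu$ for all $p\in\mathbb H_J$. By (7), $\|v\|_n^2\lesssim A^2J^{d-m}$. The normal equations give

$$
\int(\hat h-h_0)\,d\nu=\frac1n\sum_{i=1}^nv(X_i)\big(Y_i-h_0(X_i)\big)+\int(\Pi h_0-h_0)\,d\nu .
$$

Given the design, the first term is centered with variance at most $B\|v\|_n^2/n$. The second is at most $A\|\Pi h_0-h_0\|_\infty$ in absolute value.

(2) Condition (3) follows from scaling and the equivalence of norms on polynomials of degree at most $k$. The projection $\Pi$ acts separately on each of the $J^d$ cells $Q$, and $\mathbf 1_Q\in\mathbb H_J$. So on $\Omega$, for any bounded $u$,

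$$
\|\mathbf 1_Q\Pi u\|_\infty^2\lesssim J^d\|\mathbf 1_Q\Pi u\|_n^2\le J^d\|\mathbf 1_Qu\|_n^2\le J^d\|\mathbf 1_Q\|_n^2\,\|u\|_\infty^2\lesssim\|u\|_\infty^2 .
$$

Let $u$ be $h_0$ minus its cellwise Taylor polynomial of degree $k$. Then $\|\Pi h_0-h_0\|_\infty=\|\Pi u-u\|_\infty\lesssim J^{-s}$.

Outside $\Omega$ the error is at most $Ac$. Since $s>m/2$, the ratio $n/J^d$ grows like a positive power of $n$, so $P(\Omega^c)\lesssim1/n$. The mean squared error is therefore $\lesssim A^2(J^{-2s}+J^{d-m}/n)\asymp A^2r_n^2$. ∎

**Proof of Lemma 3.** Let $q$ be the least odd integer above $8(d+1)\log n$, and form $q$ disjoint blocks of $\lfloor n/q\rfloor$ observations. On each block, compute the estimator of Theorem 3(2) for $m=0$. Apply that theorem to the point mass at $x$. By Chebyshev's inequality, each block estimator errs at $x$ by more than $C\delta_n$ with probability at most $1/4$.

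The median of the $q$ values at $x$ errs by that much only if more than half of them do. By Hoeffding's inequality, this has probability at most $e^{-q/8}\le n^{-d-1}$. So, except with probability $2^d/n$, the medians are within $C\delta_n$ of $h_0$ at every point of the grid $\{0,1/n,\dots,1\}^d$.

By the Arzelà–Ascoli theorem, $\mathcal F$ contains a finite $\delta_n$-net for the sup norm. Let $\tilde h$ be an element of the net that minimizes the largest distance to the medians over the grid. On the event above, $|\tilde h-h_0|\le(2C+1)\delta_n$ on the grid. Both functions lie in $\Lambda^s_c$, so passing to all of $\mathcal X$ adds $O(n^{-\min\{s,1\}})=O(\delta_n)$. ∎

**Proof of Theorem 4.** By (4) with $f=\tilde h$ and $h=h_0$,

$$
\hat\theta-\Phi(h_0)=\int(\hat h-h_0)\,d\nu_{\tilde h}+O\big(\|\tilde h-h_0\|_\infty^\beta\big).
$$

Given $\tilde h$, the integral has second moment $O(r_n^2)$, by Theorem 3(2) and the independence of the two halves. Since $\|\tilde h-h_0\|_\infty\le2c$ always, Lemma 3 bounds the second moment of the remainder by $O(\delta_n^{2\beta}+1/n)$. This is $O(r_n^2)$ because $\beta(2s+d-m)>2s+d$. ∎

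**Proof of Lemma 4.** Let $u=h-f$ and $\delta=\|u\|_\infty$. The measure $\nu_f$ constructed below does not depend on $h$ and has total variation $O(1)$. So (4) is trivial when $\delta$ exceeds a fixed constant, and we may assume that $\delta$ is positive and small.

*Step 1: The gradient of $u$.* Through any $x\in\mathcal X$, take an axis-parallel segment in $\mathcal X$ of length $\ell=\delta^{1/s}$. On it, $u$ is within $O(\ell^s)=O(\delta)$ of its Taylor polynomial of degree $k$ at $x$. That polynomial is thus $O(\delta)$ on the segment. By scaling and equivalence of norms, its derivative is $O(\delta/\ell)$. This gives the Landau–Kolmogorov inequality

$$
\|\nabla u\|_\infty\lesssim\delta^{1-1/s}. \tag{8}
$$

*Step 2: Localization.* The tent functions

$$
\omega_l(x)=\prod_{j=1}^d(1-|Nx_j-l_j|)_+,\qquad l\in\{0,\dots,N\}^d,
$$

sum to $1$ on $\mathcal X$. Since $V$ is linear in $w$, it suffices to treat each Lipschitz weight $W=w\omega_l$ and add the resulting measures. Let $Q$ be the box that supports $\omega_l$ in $\mathcal X$.

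The functions $f,\partial_1f,\dots,\partial_df$ are uniformly Hölder with exponent $\min\{s-1,1\}$. By (V1), we can fix $N$, independently of $f$, so that one of them has absolute value at least $1/(2B)$ throughout $Q$. If $f$ does, then $f$ and $h$ have the same sign on $Q$, and the zero measure works.

Otherwise, after permuting and reflecting coordinates, $\partial_df\ge1/(2B)$ on $Q=Q'\times[z_-,z_+]$. By (8), $\partial_dh>0$ there as well.

*Step 3: The measure.* For $y\in Q'$, let $z_f(y)$ be the point of $[z_-,z_+]$ at which $|f(y,\cdot)|$ is smallest, and define $z_h(y)$ likewise. Define $\nu$ by

$$
\int p\,d\nu=\int_{Q'}\Big(\frac{pW}{\partial_df}\,\mathbf 1\{f=0\}\Big)\big(y,z_f(y)\big)\,dy .
$$

It is $(d-1)$-spread with constant $2B\|w\|_\infty$.

Now fix $y$, drop it from the notation, and write primes for $\partial_d$. Up to a single point, $\{f\ge0\}=[z_f,z_+]$ and $\{h\ge0\}=[z_h,z_+]$. Between $z_f$ and $z_h$ the two functions have opposite signs, so $|f|\le\delta$ there. Hence $|z_f-z_h|\le2B\delta$. The line through $y$ contributes

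$$
\int_{z_h}^{z_f}W\,dz=(z_f-z_h)W(z_f)+O(\delta^2)
$$

to $V(h)-V(f)$. It remains to show that $\int_{Q'}|D(y)|\,dy\lesssim\delta^{2-1/s}$, where

$$
D=W(z_f)\Big[z_f-z_h-\frac{u(z_f)}{f'(z_f)}\,\mathbf 1\{f(z_f)=0\}\Big].
$$

*Step 4: Lines with $|f|>\delta$ at both endpoints.* Here $f$ and $h$ have the same strict sign at each endpoint. If neither has a zero, then $z_f=z_h$ and $D=0$. Otherwise both have a zero, and for some $z^*$ between the zeros,

$$
u(z_f)=h(z_f)-h(z_h)=(z_f-z_h)\,h'(z^*).
$$

By (8),

$$
|h'(z^*)-f'(z_f)|\lesssim\delta^{1-1/s}+\delta^{\min\{s-1,1\}}\lesssim\delta^{1-1/s}.
$$

Therefore $|D|\lesssim\delta^{2-1/s}$.

*Step 5: Lines with $|f(e)|\le\delta$ at an endpoint $e\in\{z_-,z_+\}$.* Since $|f(z_f)|\le|f(e)|\le\delta$, we have $|z_f-e|\le4B\delta$. The bracket in $D$ is $O(\delta)$, so

$$
|D|\lesssim\delta\big(|W(y,e)|+\delta\big).
$$

The tent vanishes at $(y,e)$ unless $e\in\{0,1\}$. In that case (V2) bounds the integral of $|W(y,e)|$ over these lines by $B\delta$. These lines thus contribute $O(\delta^2)$ in total. ∎

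## D The Boundary Condition for $V$

**Proposition 1.** *Let $B$ be sufficiently large and $m=d-1$.*

1. *Let $d\ge2$, $2s-1/s>d$ and $w=1$. Define $\mathcal F$ like $\mathcal F_V$, but without (V2). Then $R_n(V,\mathcal F)\gtrsim n^{-4s/(4s+d+1)}$, which is of larger order than $r_n^2$.*
2. *Let $d=1$ and $s\ge1$, with $w$ as in Assumption 3. Let $\mathcal F$ consist of the $h\in\Lambda^s_c$ with $\operatorname{Leb}\{|h|\le t\}\le Bt$ for all $t>0$. Then the minimax mean absolute error for $V$ is of order $r_n$.*

Every $C^1$ function on $[0,1]$ with only simple zeros satisfies the inequality in part 2 for some $B$.

**Proof.** (1) Let $f(x)=ax_d(\frac12-x_d)$ with $a>0$ small. Let $\psi$ be smooth and supported in the unit ball, equal to $1$ near one point of $\{x_d=0\}$ and to $-1$ near another. Choose $N\asymp b^{1-d}$ disjoint half-balls of radius $b$ in $\mathcal X$, centered at points $x^l$ of the facet $\{x_d=0\}$. For $\sigma\in\{\pm1\}^N$, put

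$$
u_\sigma(x)=\lambda b^s\sum_l\sigma_l\,\psi\big((x-x^l)/b\big),\qquad b=n^{-2/(4s+d+1)}.
$$

As in Lemma 2, $\|u_\sigma\|_\Lambda\lesssim\lambda$. So $f$ and every $f+u_\sigma$ lie in $\mathcal F$ when $\lambda$ is small.

On the half-balls, $0\le f\le ax_d/2$. The bumps therefore add nothing to $\{f\ge0\}$. Each of them, whatever its sign, removes a set of volume $\gtrsim b^{d-1}b^s$. Hence $V(f)-V(f+u_\sigma)\ge2\Delta$ for every $\sigma$, with $\Delta\asymp b^s$.

Take uniform $X$ and standard normal errors. Let $P_0$ be the law of the sample under $f$, and let $\bar P$ be the average over $\sigma$ of its laws under $f+u_\sigma$. We have

$$
\int u_\sigma u_{\sigma'}=\mu\sum_l\sigma_l\sigma'_l\quad\text{with }\mu\lesssim\lambda^2b^{2s+d},
\qquad\int u_\sigma^2u_{\sigma'}^2\lesssim\lambda^4b^{4s+1}.
$$

Use $e^t\le1+t+t^2$ for $|t|\le1$, and $\cosh t\le e^{t^2/2}$. For independent uniform $\sigma,\sigma'$ this gives

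$$
1+\chi^2(\bar P,P_0)=\mathbb E_{\sigma,\sigma'}\Big(\int_{\mathcal X}e^{u_\sigma u_{\sigma'}}\Big)^n
\le\exp\big(\tfrac12Nn^2\mu^2+C\lambda^4nb^{4s+1}\big)\le e^{C'\lambda^4}.
$$

The last step uses $4s+1\ge d$. For small $\lambda$, the total variation distance between $\bar P$ and $P_0$ is thus at most $1/2$. So every estimator satisfies

$$
P_0\big(\hat\theta\le V(f)-\Delta\big)+\bar P\big(\hat\theta>V(f)-\Delta\big)\ge\tfrac12,
$$

and $R_n(V,\mathcal F)\ge\Delta^2/4$.

(2) Let $\hat h$ be the estimator of Theorem 3(2) with $m=0$. A sign error at $x$ requires $|\hat h(x)-h_0(x)|\ge|h_0(x)|$. By Chebyshev's inequality,

$$
\mathbb E|V(\hat h)-V(h_0)|\lesssim\int_0^1\min\Big\{1,\frac{r_n^2}{h_0(x)^2}\Big\}dx
\le\int_0^1\operatorname{Leb}\{|h_0|\le r_nt^{-1/2}\}\,dt\le2Br_n .
$$

For the lower bound, take the two functions from the proof of Theorem 2(2). Their slopes are bounded away from zero near the two zeros of $f$, and their values are bounded away from zero elsewhere. They therefore lie in $\mathcal F$ when $B$ is large, and that proof applies unchanged. ∎
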